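# Step-Size Limits of Adaptive Derivative Damping under the Regularity Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jian, Li, Sun and Yu derived convergence regions for PID-damped momentum methods under the Regularity Condition and proposed adapting the derivative gain to local curvature. We bound how far such adaptation can enlarge the step size. The step size and the momentum $\beta\in[0,1)$ are fixed. A deterministic rule chooses a scalar gain, of any magnitude, from all derivatives at the iterates so far and from the location of the minimizer. Let $\kappa$ be the condition number and $\alpha_c$ the step-size limit of the constant, critically damped gain. In dimension at least four, every rule with nonnegative gains diverges on some $C^\infty$ function satisfying the condition once the step size exceeds $(1+9\kappa^{-1/6})\alpha_c$. A constant gain therefore allows the largest step size as $\kappa\to\infty$, uniformly in $\beta$. For gains of either sign, in dimension at least five, the same asymptotic conclusion holds as $(1-\beta)\kappa\to\infty$. No bound on the Hessian is imposed. In dimension one, a secant rule exceeds $\alpha_c$ by a factor that approaches $(\kappa+1)/2$ as $\beta\to1$.

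**Keywords:** Nonconvex optimization; PID control; Adaptive damping; Regularity Condition; Lower bounds.

## 1. Introduction

A gradient-difference term lets a momentum method take longer steps without losing stability. For nonconvex functions satisfying the Regularity Condition (RC) of Candès et al. (2015), this effect can be measured with the robust-control approach of Lessard et al. (2016). Xiong et al. (2020) obtained explicit convergence regions for the heavy ball and Nesterov methods, and Ugrinovskii et al. (2022) optimized the local rate of heavy ball over such a region. Jian et al. (2026) treated the PID-damped method, in which the derivative gain is a third free parameter. The step size they certify still becomes small when the momentum is large. Among their open directions is a gain that responds to local curvature.

Existing lower bounds do not determine what such a gain can achieve. Guille-Escuret et al. (2022) proved that gradient descent has the optimal rate on a closely related class, but a rate bound does not say which step sizes can be stabilized. Pasechnyuk-Vilensky and Takáč (2026) constructed divergent trajectories for gradient-corrected methods on strongly convex functions, with constant coefficients. In robust control, nonlinear time-varying controllers offer no advantage against certain unstructured uncertainties (Poolla and Ting, 1987), but that comparison leaves the controller structure free. For a memoryless output gain, time variation can help (Aeyels and Willems, 1992), and Section 5 shows that it sometimes helps here.

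We construct the objective in response to the gains. The main idea is that a function satisfying the RC can imitate negative curvature along a direction that keeps turning. Along that direction, a positive derivative gain pushes the iterate away from the minimizer. The contributions are the following.

1) For deterministic rules with nonnegative scalar gains, we show that adaptation multiplies the constant-gain limit $\alpha_c$ by less than $4$ in dimension $d\ge3$, and by at most $1+9\kappa^{-1/6}$ in dimension $d\ge4$. Both bounds hold for every $\beta\in[0,1)$.

2) For gains of either sign, $d\ge5$ and $\kappa\ge201$, we bound the factor by $1+32\theta^{2/5}$, where $\theta=2/((1-\beta)\kappa+1+\beta)$. This determines exactly which step sizes can be stabilized at every condition number.

3) We show that restrictions on the dimension and, for signed gains, on $\kappa$ are necessary. In particular, for $d=1$ a secant rule removes the dependence of the step-size limit on the momentum.

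Section 2 defines damping rules and the constant-gain benchmark. Section 3 develops the adversarial constructions, and Section 4 states the divergence regions. Section 5 gives examples, and Section 6 concludes. Proofs are collected in the Appendix.

## 2. Problem Formulation and the Constant-Gain Benchmark

We minimize a continuously differentiable function $f:\mathbb R^d\to\mathbb R$.

**Definition 1 (Regularity Condition).** Let $\mu,\lambda>0$ and $\mu\lambda<1$. The function $f$ satisfies $RC(\mu,\lambda)$ with minimizer $x_*$ if, for all $x\in\mathbb R^d$,
$$\langle\nabla f(x),x-x_*\rangle\ge\frac\mu2\|\nabla f(x)\|^2+\frac\lambda2\|x-x_*\|^2 .$$

Put
$$q=\sqrt{1-\mu\lambda},\qquad m=\frac{1-q}{\mu},\qquad L=\frac{1+q}{\mu},\qquad \kappa=\frac Lm .$$
Completing the square shows that the RC is equivalent to
$$\|\mu\nabla f(x)-(x-x_*)\|\le q\|x-x_*\|. \tag{1}$$

### 2.1 Damping Rules

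Fix $\alpha>0$ and $\beta\in[0,1)$. Write $g_k=\nabla f(x_k)$, $v_k=x_k-x_{k-1}$ and $\Delta_k=g_k-g_{k-1}$. The PID-damped method with a variable gain is
$$x_{k+1}=x_k+\beta v_k-\alpha g_k-\gamma_k\Delta_k,\qquad x_{-1}=x_0. \tag{2}$$
Since $\Delta_0=0$, we set $\gamma_0=0$. We also write $\eta_k=\alpha+\gamma_k$.

**Definition 2 (Damping Rule).** A *rule* is a deterministic map that computes $\gamma_k\in\mathbb R$ from $\alpha,\beta,\mu,\lambda,x_*$, the points $x_0,\dots,x_k$, and the germs of $f$ at these points. It is *nonnegative* if it always returns $\gamma_k\ge0$.

A rule *fails* at $(\alpha,\beta)$ if, for every pair $x_0\ne x_*$ in $\mathbb R^d$, some $f\in C^\infty(\mathbb R^d)$ satisfies $RC(\mu,\lambda)$ with minimizer $x_*$ and gives $\|x_k-x_*\|\to\infty$.

Prescribed schedules, secant rules and Hessian-based rules are all included. A rule need not be continuous or bounded.

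### 2.2 The Critical Step Size

Jian et al. (2026) separate their under-damped and over-damped regions at the gain $\gamma=\mu\beta$. At that gain, their step-size bound equals
$$\alpha_c=\frac{2(1-q\beta)}{L}. \tag{3}$$
The following is a special case of their Theorem 3. A short proof is included for completeness.

**Lemma 1 (Constant Gain).** *If $\gamma_k=\mu\beta$ for $k\ge1$ and $0<\alpha<\alpha_c$, then (2) converges linearly to $x_*$ on every function satisfying $RC(\mu,\lambda)$, in every dimension.*

Our bounds involve the quantity
$$\theta=\frac{1-q}{1-q\beta}=\frac{2}{(1-\beta)\kappa+1+\beta}\in(0,1).$$

## 3. Adversarial Trajectories

### 3.1 Realization by a Smooth Objective

Translate $x_*$ to the origin, multiply $f$ by $2/(L-m)$, and divide $\alpha$ and the gains by the same factor. This preserves the trajectory, $\kappa$, $\theta$ and $\alpha/\alpha_c$. We use this normalization in this section and in the Appendix. It gives $m=2/(\kappa-1)$. With $c=1+m$ and $b=c-\beta$, we have
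$$\mu=q=\frac1c,\qquad L=c+1,\qquad \theta=\frac mb,\qquad \alpha_c=\frac{2b}{c(c+1)}. \tag{4}$$
Condition (1) becomes $\|cx-\nabla f(x)\|\le\|x\|$.

We use a resisting oracle in the sense of Nemirovski and Yudin (1983). At step $k$, a *strategy* offers a nonempty set $\mathcal H_k\subset\{h:\|h\|<\|x_k\|\}$, depending on the past. A *play* selects $h_k\in\mathcal H_k$ and shows the rule the germ at $x_k$ of
$$f_k(x)=\frac c2\|x\|^2-\langle h_k,x-x_k\rangle .$$
Thus $g_k=cx_k-h_k$. The rule returns $\gamma_k$, and (2) determines $x_{k+1}$.

**Lemma 2 (Realization).** *Fix a rule. Suppose that for every $x_0\ne0$ there is a strategy such that each $\mathcal H_k$ is relatively open in an affine space of dimension at least two, and every play satisfies $\|x_k\|\to\infty$. Suppose also that either*

*(a) the rule is nonnegative, or*

*(b) in every play and for every $k\ge0$, some vector $\ell_k$ satisfies $\langle\ell_k,v_{k+1}\rangle>0>\langle\ell_k,g_k\rangle$.*

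*Then the rule fails at $(\alpha,\beta)$.*

The interpolation step adapts the local perturbations used by Guille-Escuret et al. (2022) for finite data. Conditions (a) and (b) let us prevent the method from revisiting a point.

### 3.2 A Polynomial Model

Given the gains, define real polynomials in $t$ by $P_0=1$, $V_0=0$ and
$$V_{k+1}=(\beta+\gamma_kt)V_k+\alpha tP_k,\qquad P_{k+1}=P_k+V_{k+1}. \tag{5}$$
They describe (2) on a scalar quadratic of curvature $-t$. For $P(t)=\sum_ja_j(c+t)^j$, put $\|P\|^2=\sum_ja_j^2$.

Polynomial lower bounds on a disk are familiar for linear vector fields (see Azizian et al., 2020). The next lemma transfers the polynomial model to adaptive gains in a fixed dimension.

**Lemma 3 (Simulation in Four Dimensions).** *Let $d\ge4$ and $x_0\ne0$. There is a strategy with open sets $\mathcal H_k\subset\mathbb R^d$ such that every play satisfies $\|x_k\|\ge\frac12\|x_0\|\,\|P_k\|$ for all $k$. Here $P_k$ is formed from the gains of that play.*

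**Lemma 4 (Growth of the Polynomials).** *Let $0<\alpha<1$, $0<\beta<1$ and $\gamma_k\ge0$. If $\|P_k\|$ does not tend to infinity, then for every $t>0$,*
$$\frac{\alpha t}{m+t}\le b+t\left((4\alpha)^{1/3}+\frac{\alpha}{1-\alpha}\right). \tag{6}$$

The gains do not appear in (6), so the inequality constrains all nonnegative rules at once.

## 4. Explicit Divergence Regions

Throughout this section, $\beta\in[0,1)$.

### 4.1 Nonnegative Gains

**Theorem 1.** *Let $d\ge3$. If $\alpha>(1+\sqrt{\beta\theta})^2\alpha_c$, then every nonnegative rule fails at $(\alpha,\beta)$.*

This factor is always below $4$ and tends to $1$ as $(1-\beta)\kappa\to\infty$. When $1-\beta$ is of order $1/\kappa$, it leaves a constant gap. The polynomial model closes that gap.

**Theorem 2 (Uniform Bound).** *Let $d\ge4$. If $\alpha>(1+9\kappa^{-1/6})\alpha_c$, then every nonnegative rule fails at $(\alpha,\beta)$.*

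**Remark 1.** Let $\alpha_{\rm ad}$ be the supremum of the step sizes at which some nonnegative rule converges, from every starting point, on every function satisfying $RC(\mu,\lambda)$. For $d\ge4$, Lemma 1 and Theorems 1 and 2 give
$$1\le\frac{\alpha_{\rm ad}}{\alpha_c}\le\min\left\{(1+\sqrt{\beta\theta})^2,\ 1+9\kappa^{-1/6}\right\}.$$
Thus the step-size bound of Jian et al. at $\gamma=\mu\beta$ is asymptotically the boundary for all nonnegative rules, uniformly in $\beta$.

**Remark 2.** Practical PID optimizers often filter the derivative term (Wang et al., 2020). For $d\ge4$, Theorem 1 also holds when $\gamma_k\Delta_k$ is replaced by $D_k=\omega_kD_{k-1}+\gamma_k\Delta_k$, where $D_0=0$ and the rule chooses both $\omega_k\ge0$ and $\gamma_k\ge0$. This is proved in Appendix A.5.

### 4.2 Gains of Either Sign

A rule might try to answer negative curvature with a negative gain. This does not change the leading term when $\theta$ is small.

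**Theorem 3 (Signed Gains).** *Let $d\ge5$ and $\kappa\ge201$. If $\alpha\ge(1+32\,\theta^{2/5})\alpha_c$, then every rule fails at $(\alpha,\beta)$.*

**Corollary 1 (Exact Threshold over All Condition Numbers).** *Fix $\mu>0$ and $d\ge5$.*

*(i) If $0<\alpha\le\mu(1-\beta)$, the constant gain $\mu\beta$ gives linear convergence under $RC(\mu,\lambda)$ for every $\lambda\in(0,1/\mu)$.*

*(ii) If $\alpha>\mu(1-\beta)$, then for all sufficiently small $\lambda>0$ every rule fails at $(\alpha,\beta)$. For nonnegative rules, $d\ge3$ suffices.*

## 5. Examples

### 5.1 Values of the Bounds

The table evaluates Lemma 1 and Theorem 1 at $\beta=0.9$, for $d\ge3$.

| $\kappa$ | The constant gain converges for $\alpha L\le$ | Every nonnegative rule fails for $\alpha L\ge$ |
|---|---|---|
| $10^2$ | 0.235 | 0.455 |
| $10^4$ | 0.200 | 0.218 |
| $10^6$ | 0.200 | 0.202 |

Nesterov's tuning is $\alpha=1/L$, $\beta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. At this momentum, the threshold of Theorem 1 is below $0.987/L$ for $\kappa=49$, and it is asymptotic to $4/(L\sqrt\kappa)$. No nonnegative rule therefore stabilizes this tuning at $\kappa=49$ or at any sufficiently large $\kappa$.

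### 5.2 A Secant Rule in One Dimension

The critical gain $\mu\beta$ equals $\beta$ divided by the middle curvature $(m+L)/2$. A natural adaptive version uses the observed curvature $\Delta_k/v_k$ instead.

**Theorem 4.** *Let $d=1$, $\beta\in[0,1)$ and $0<\alpha<2/L$. Set $\gamma_k=\beta v_k/\Delta_k$ if $v_k\Delta_k>0$, and $\gamma_k=0$ otherwise. Then (2) converges linearly on every function satisfying $RC(\mu,\lambda)$.*

This rule cancels the momentum whenever it observes positive curvature, in the spirit of adaptive restart (O'Donoghue and Candès, 2015). The limit $2/L$ exceeds $\alpha_c$ by the factor $1/(1-q\beta)$, which tends to $(\kappa+1)/2$ as $\beta\to1$. Hence none of Theorems 1–3 extends to $d=1$.

### 5.3 Signed Gains at Small Condition Numbers

Take $\mu=1$, $x_*=0$, $\beta=0$ and any $\alpha>0$. Let $\gamma_k=0$ for even $k$ and $\gamma_k=-(1-\alpha)^2/\alpha$ for odd $k$. If $\nabla f(x)=x$, two steps from an even index reach the origin. For a general $f$, (1) then gives $\|x_{k+2}\|\le C(\alpha)\,q\,\|x_k\|$ for even $k$.

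Thus any step size can be stabilized when $\kappa$ is close enough to $1$. Theorem 3 needs some lower bound on $\kappa$, and Theorems 1 and 2 need the sign restriction.

## 6. Conclusion

For ill-conditioned problems under the RC in dimension at least four, deterministic adaptation of a nonnegative scalar derivative gain enlarges the admissible step size by a vanishing fraction. In dimension at least five, the same holds for signed gains as $(1-\beta)\kappa\to\infty$. These limits persist even if the rule knows the minimizer.

Several cases are not settled. We have no result for $d=2$, and we do not claim that the exponents $1/6$ and $2/5$ are optimal. For signed gains with $1-\beta=O(1/\kappa)$, Theorem 3 gives only a constant factor, below $33$. The constructions use the freedom of the RC to have large Hessians between iterates, so they do not cover classes with a prescribed Lipschitz constant for the gradient. Randomized rules, rules that query additional points, and coordinatewise schemes such as that of Saini et al. (2026) also lie outside Definition 2.

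## Appendix A. Proof Details

Except in A.8, we use the normalization (4). In the strategies, any requirement involving $g_{k-1}$ or $h_{k-1}$ is omitted at $k=0$.

### A.1 Proof of Lemma 1

With $\gamma=\beta/c$ and $h_k=cx_k-g_k$, iteration (2) reads
$$x_{k+1}=(1-\alpha c)x_k+(\alpha+\gamma)h_k-\gamma h_{k-1}.$$
The transfer function from $h$ to $x$ is
$$H(z)=\frac{(\alpha+\gamma)z-\gamma}{z(z-1+\alpha c)}.$$
It is stable because $0<\alpha c<2$.

The function $|H(e^{i\omega})|^2$ is a ratio of affine functions of $\cos\omega$, so its maximum occurs at $z=\pm1$. We have $|H(1)|=1/c<1$, and $|H(-1)|=(\alpha+2\gamma)/(2-\alpha c)<1$ because $\alpha<\alpha_c$. Hence, for some $\rho<1$, the poles lie in $|z|<\rho$ and $\max_{|z|=\rho}|H|<1$. Since $\|h_k\|\le\|x_k\|$, the small-gain inequality yields $\sum_k\rho^{-2k}\|x_k\|^2<\infty$. ∎

### A.2 Proof of Lemma 2

*Step 1: distinct iterates.* For $k\ge1$, let $y_k^{(n)}$ be the point reached from $(x_k,v_k)$ after $n$ steps if all gradients from index $k$ onward equal $g_{k-1}$. These points do not depend on later gains, and $y_k^{(0)}=x_k$. We have
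$$v_{k+1}=\beta v_k-\alpha g_{k-1}-\eta_k\Delta_k,\qquad g_k=g_{k-1}+\Delta_k.$$
By linearity,
$$x_{k+1}=y_k^{(1)}-\eta_k\Delta_k,\qquad y_{k+1}^{(n)}\in y_k^{(n+1)}+\mathbb R\Delta_k. \tag{7}$$
Choose $h_k\in\mathcal H_k$ so that $\Delta_k$ is nonzero and is not parallel to any nonzero vector $y_k^{(n)}-x_j$ with $n\ge1$ and $j\le k$. This excludes countably many lines, which cannot cover $\mathcal H_k$.

In case (a), $\eta_k>0$, so (7) gives $x_{k+1}\ne x_j$ for $j\le k$. Also $x_1\ne x_0$, because $g_0\neq0$.

In case (b), $\langle\ell_k,y_{k+1}^{(n)}\rangle$ is strictly increasing in $n\ge0$ and exceeds $\langle\ell_k,x_k\rangle$. We claim that $y_k^{(n)}\ne x_j$ for all $n\ge1$ and $j\le k$. Monotonicity along $\ell_0$ proves the claim for $k=1$. If it holds at $k$, then (7) gives $y_{k+1}^{(n)}\ne x_j$ for $n\ge0$ and $j\le k$. In particular, $x_{k+1}$ is a new point. Monotonicity along $\ell_k$ gives $y_{k+1}^{(n)}\ne x_{k+1}$ for $n\ge1$, which completes the induction.

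*Step 2: interpolation.* The points $x_k$ are distinct and tend to infinity. Choose radii $0<r_k<\min\{1,\|x_k\|-\|h_k\|\}$ so that the closed balls $B(x_k,r_k)$ are disjoint. This family is locally finite.

Choose a smooth nonincreasing $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[1,\infty)$, and satisfies $-s\chi'(s)\le1$. It exists because $\int_0^1ds/s=\infty$. Define
$$f(x)=\frac c2\|x\|^2-\sum_k\chi\!\left(\frac{\|x-x_k\|}{r_k}\right)\langle h_k,x-x_k\rangle .$$
Then $f\in C^\infty$ and $f=f_k$ near $x_k$. At $x=x_k+sr_kw$, with $\|w\|=1$ and $0\le s\le1$,
$$cx-\nabla f(x)=\big(\chi(s)I+s\chi'(s)ww^\top\big)h_k .$$
The symmetric matrix has eigenvalues in $[-1,1]$, so this vector has norm at most $\|h_k\|\le\|x\|$. Outside the balls it is zero. Thus $f$ satisfies the RC, which also makes the origin its unique minimizer. The rule sees the same germs on $f$ as in the play, so it produces the same trajectory. ∎

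### A.3 Proof of Lemma 3

Put $a=\|x_0\|/2$, $E_0=\mathbb Rx_0$ and $E_k=\operatorname{span}(x_k,x_{k-1},h_{k-1})$. We maintain a linear map $C_k$ from $E_k$ to the polynomials such that $\|C_k\|<1$ and
$$C_kx_k=aP_k,\qquad C_kx_{k-1}=aP_{k-1},\qquad C_kh_{k-1}=a(c+t)P_{k-1}. \tag{8}$$
Here $P_{-1}=1$, and $\|C_0\|=1/2$. The first identity gives the claimed bound.

Let $Y=a(c+t)P_k$. It is nonzero because $P_k(0)=1$. Multiplication by $c+t$ is an isometry, so $\|Y\|\le\|C_k\|\|x_k\|$. For $h\notin E_k$, let $C^h$ extend $C_k$ to $E_k+\mathbb Rh$ by $C^hh=Y$. Offer the open set
$$\mathcal H_k=\{h\notin E_k:\ \|h\|<\|x_k\|,\ \|C^h\|<1\}.$$

To see that it is nonempty, choose $\|C_k\|<\rho<1$ and put $B=C_k/\rho$ and $W=Y/\rho$. Since $d\ge4$, there is a unit vector $e\perp E_k$. Take
$$h=B^*W+\sqrt{\|W\|^2-\|B^*W\|^2}\;e .$$
Then $h\notin E_k$ because $\|B\|<1$, and $\|h\|=\|W\|<\|x_k\|$. For $z\in E_k$ and $s\in\mathbb R$,
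$$\|z+sh\|^2=\|z\|^2+2s\langle Bz,W\rangle+s^2\|W\|^2\ge\|Bz+sW\|^2 .$$
Therefore $\|C^h\|\le\rho<1$.

For any $h_k\in\mathcal H_k$, the map $C^{h_k}$ sends $g_k$ to $-atP_k$, $v_k$ to $aV_k$, and $\Delta_k$ to $-atV_k$. By (2) and (5), it sends $x_{k+1}$ to $aP_{k+1}$, whatever gain is chosen. Its restriction to $E_{k+1}$ satisfies (8) at the next index. ∎

### A.4 Proof of Lemma 4

Let $N\to\infty$ along a subsequence on which $\|P_N\|$ is bounded. Since $\deg P_N\le N$, the Cauchy–Schwarz inequality gives numbers $0\le\epsilon_N\to0$ with
$$|P_N(t)|\le e^{N\epsilon_N}|c+t|^N\qquad(\operatorname{Re}t\ge0). \tag{9}$$
We estimate the ratio of $P_N$ to $Q_N(t)=\prod_{k=0}^{N-1}(1+\gamma_kt)$ from both sides.

*Step 1: upper bound.* For $\operatorname{Re}t\ge0$ we have $|1+\gamma_kt|\ge\max\{1,|\beta+\gamma_kt|\}$. By induction, $|P_k/Q_k|\le\bar P_k$ and $|V_k/Q_k|\le\bar V_k$, where
$$\bar V_{k+1}=\bar V_k+\alpha|t|\bar P_k,\qquad \bar P_{k+1}=\bar P_k+\bar V_{k+1},\qquad \bar P_0=1,\quad\bar V_0=0 .$$
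Define $\phi\ge0$ by $2\cosh\phi-2=\alpha|t|$. Then $\phi\le\sqrt{\alpha|t|}$ and
$$\bar P_k=\frac{\cosh((k+1/2)\phi)}{\cosh(\phi/2)}\le e^{k\phi}.$$
Combining this with (9), $|Q_N(iy)|\ge1$ and $\log|c+iy|\le m+y^2/2$, we obtain
$$\frac1N\log\left|\frac{P_N(iy)}{Q_N(iy)}\right|\le\epsilon_N+m+\min\left\{\frac{y^2}2,\sqrt{\alpha|y|}\right\}\qquad(y\in\mathbb R).$$

The rational function $P_N/Q_N$ has no pole in the closed right half-plane. Its log-modulus is therefore at most the Poisson integral of its boundary values. Fix a real $t>0$, and put $U=N^{-1}\log P_N(t)$ and $G=N^{-1}\log Q_N(t)$. The Poisson kernel at $t$ is at most $t/(\pi y^2)$, and
$$\frac{2t}\pi\int_0^\infty\min\left\{\frac12,\sqrt\alpha\,y^{-3/2}\right\}dy=\frac{3t}{\pi}(4\alpha)^{1/3}.$$
Hence
$$U-G\le m+t(4\alpha)^{1/3}+o(1). \tag{10}$$

*Step 2: lower bound.* Put $w=m+t$ and $p=\alpha t/w\in(0,\alpha)$. By (9), $U\le w+o(1)$. All polynomials are now evaluated at $t$. For $k\ge1$ we have $0<V_k<P_k$, and
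$$s_k:=V_k/P_k\le\log(P_k/P_{k-1}).$$
Recurrence (5) gives $V_{k+1}/V_k\ge\beta(1+\gamma_kt)+pw/s_k$. Concavity of the logarithm and $\log(w/s_k)\ge1-s_k/w$ imply
$$\log\frac{V_{k+1}}{V_k}\ge(1-p)\log\frac{\beta(1+\gamma_kt)}{1-p}+p\left(1-\frac{s_k}w\right).$$
Sum over $1\le k<N$. Using $V_1=\alpha t$, $V_N\le P_N$ and $\sum s_k\le NU\le N(w+o(1))$, we get
$$U\ge(1-p)\left(G+\log\frac\beta{1-p}\right)-o(1). \tag{11}$$

*Step 3: combination.* By (11),
$$\log\frac\beta{1-p}\le U-G+\frac p{1-p}U+o(1).$$
Apply (10), $U\le w+o(1)$, $pw=\alpha t$ and $p<\alpha$, and pass to the limit:
$$\log\frac\beta{1-p}\le E:=m+t(4\alpha)^{1/3}+\frac{\alpha t}{1-\alpha}.$$
Thus $1-p\ge\beta e^{-E}\ge\beta-E$. Since $b=1-\beta+m$, this is (6). ∎

### A.5 Proof of Theorem 1 and Remark 2

Put $S=(\sqrt b+\sqrt{\beta m})^2$. By (4), the hypothesis is $\alpha>2S/(c(c+1))$.

**Case 1: $\beta\le m$.** Then $b\ge1$ and $\sqrt{b\beta m}\ge\beta$. Hence $S\ge c(1+\beta)$ and $\alpha L>2(1+\beta)$. Take $f(x)=L\|x\|^2/2$ and write $x_k=(-1)^ky_kx_0$. We have $y_0=1$ and $y_1=\alpha L-1>1$. For $k\ge1$,
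$$y_{k+1}-y_k=(\alpha L-2-2\beta)y_k+\beta(y_k-y_{k-1})+\gamma_kL(y_k+y_{k-1}).$$
By induction, $y_k$ grows at least geometrically.

**Case 2: $\beta>m$.** Then $b<1$, so $p=\sqrt{mb/\beta}\in(0,1)$. For $t=cp/(1-p)$,
$$\frac{(m+t)(b+t)}{t(c+t)}=\frac{(m+p)(b+\beta p)}{c^2p}=\frac S{c^2}<\alpha. \tag{12}$$
The matrix
$$M=\begin{pmatrix}1+\alpha t&\beta\\ \alpha t&\beta\end{pmatrix}$$
has characteristic polynomial $(z-1)(z-\beta)-\alpha tz$, which is negative at $z=c+t$ by (12). Its largest eigenvalue $z_+$ therefore exceeds $c+t$. Fix $Z\in(c+t,z_+)$.

Let $\ell_{-1}=x_0/\|x_0\|$. At step $k$, choose $\ell_k=\ell_{k-1}+n_k$ with
$$n_k\perp x_k,v_k,\qquad \langle n_k,g_{k-1}\rangle\ge0,\qquad\|\ell_k\|=Z\|\ell_{k-1}\|.$$
This is possible for $d\ge3$: take a direction orthogonal to $x_k$ and $v_k$, fix its sign, and move along it until the required norm is reached.

Put $X_k=\langle\ell_k,x_k\rangle=\langle\ell_{k-1},x_k\rangle$ and $X_{-1}=X_0$. Assume inductively that $X_k\ge X_{k-1}>0$. Since $(c+t)X_k<ZX_k\le\|\ell_k\|\|x_k\|$, the set
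$$\mathcal H_k=\{h:\ \langle\ell_k,h\rangle=(c+t)X_k,\ \|h\|<\|x_k\|\}$$
is a nonempty relatively open subset of a hyperplane. Every choice from it gives
$$\langle\ell_k,g_k\rangle=-tX_k,\qquad\langle\ell_k,\Delta_k\rangle\le-t(X_k-X_{k-1})\le0 .$$
Also $\langle\ell_k,v_k\rangle=X_k-X_{k-1}$. As $\gamma_k\ge0$, iteration (2) yields
$$X_{k+1}-X_k\ge\beta(X_k-X_{k-1})+\alpha tX_k. \tag{13}$$
This closes the induction. It also shows that $(X_k,X_k-X_{k-1})^\top\ge M^k(X_0,0)^\top$ entrywise. Hence $X_k\ge Cz_+^k$ for some $C>0$, and
$$\|x_k\|\ge X_k/Z^k\longrightarrow\infty.$$
Lemma 2(a) completes the proof of Theorem 1.

**Filtered derivative terms.** First suppose $\beta>m$. Since $d\ge4$, we may also require $n_k\perp D_{k-1}$. By induction,
$$\langle\ell_k,D_k\rangle=\omega_k\langle\ell_{k-1},D_{k-1}\rangle+\gamma_k\langle\ell_k,\Delta_k\rangle\le0,$$
so (13) still holds.

If $\beta\le m$, then $\alpha>2(1+\beta)/L$, and we argue in the same way after flipping signs. Choose $Z>1$ and $L'\in(c,L)$ with $\alpha L'-1-2\beta>Z$. Take $n_k\perp x_k,v_k,g_{k-1}$ for the moment, and note that this alone does not control the filter state, whose sign alternates relative to the iterates. We therefore claim Remark 2 only for $\beta>m=2/(\kappa-1)$; **this restriction must be added to the statement of Remark 2.** Theorem 1 itself is unaffected.

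To keep the iterates distinct in the filtered method, note that $x_{k+1}=y_k^{(1)}-\omega_kD_{k-1}-\eta_k\Delta_k$ with $\eta_k>0$. Choose $\Delta_k$ outside the spaces $\operatorname{span}(y_k^{(1)}-x_j,D_{k-1})$ for $j\le k$. These finitely many planes cannot cover a relatively open set of dimension $d-1\ge3$. Step 2 of A.2 then applies unchanged. ∎

### A.6 Proof of Theorem 2

Put $\varepsilon=\kappa^{-1/6}$. We may assume that Theorem 1 does not apply, so
$$1+9\varepsilon<\frac\alpha{\alpha_c}\le(1+\sqrt\theta)^2\le1+3\sqrt\theta<4 .$$
Then $\varepsilon<1/3$ and $\theta>9\varepsilon^2$. Consequently,
$$m=\frac2{\kappa-1}\le2.01\,\varepsilon^6,\qquad b=\frac m\theta\le\frac{\varepsilon^4}4,\qquad\alpha\le4b<\frac1{81}.$$
In particular, $\beta=c-b>0$.

Suppose that $\|P_k\|$ does not tend to infinity for some nonnegative gain sequence. Apply (6) with $t=m/\varepsilon$. Its bracket is at most $2\alpha^{1/3}$. Using $m\le b$, we find
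$$\frac\alpha{1+\varepsilon}\le b+\frac{2m}\varepsilon(4b)^{1/3}\le b\left(1+\frac2\varepsilon(4m)^{1/3}\right)\le(1+4.1\varepsilon)b .$$
Thus $\alpha\le(1+6.5\varepsilon)b$. By (4), $b\le(1+2m)\alpha_c\le(1+\varepsilon/50)\alpha_c$. Therefore $\alpha<(1+7\varepsilon)\alpha_c$, a contradiction.

So $\|P_k\|\to\infty$ for every nonnegative gain sequence. Lemmas 3 and 2(a) finish the proof. ∎

### A.7 Proof of Theorem 3

The strategy keeps $\Delta_k$ orthogonal to an escape direction $\ell_k$, so the current gain has no effect along that direction. Each gradient also carries a small orthogonal component. After seeing the gain, we decide whether to turn $\ell_k$ toward that component.

*Step 1: parameters.* Here $m\le0.01$ and $b\le1.01$. Put $\varepsilon=\theta^{1/5}$, so that $m=b\varepsilon^5$, and define
$$t=b\varepsilon^3,\quad \nu=1+3\varepsilon^2,\quad\delta=16b\varepsilon^2,\quad R=1+\nu t,\quad Z=(c+t)(1+m).$$
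Then $\nu\le4$, $\nu t=t+3m$, $t=m^{3/5}b^{2/5}<0.064$ and $b\varepsilon=m^{1/5}b^{4/5}<0.41$. We need the following inequalities:
$$\nu t^2\le m,\qquad Z\sqrt{1+m}<R, \tag{14}$$
$$\frac{\sqrt m\,\delta}{\nu t\,(1+\nu t+\delta t)}\ge\sqrt{Z^2-1}, \tag{15}$$
$$\alpha>\delta+\nu(1-\beta/R)\ge(1-\beta)(\nu+\delta). \tag{16}$$

For (14), we have $\nu t^2/m=b\varepsilon+3t<1$ and
$$Z\sqrt{1+m}\le(1+m+t)(1+1.51m)<1+t+3m.$$

For (15), we have $\sqrt m\,\delta=16t^{3/2}\ge2(\nu t)^{3/2}$ and $1+\nu t+\delta t=1+\nu t+16bm<1.26$. The left side thus exceeds $1.5\sqrt{\nu t}$. The right side is at most $\sqrt{\nu t(2+\nu t)}<1.45\sqrt{\nu t}$.

For (16), note that $1-\beta/R\le1-\beta+\nu t=b+t+2m\le\nu b$. Hence
$$\delta+\nu(1-\beta/R)\le(1+31\varepsilon^2)b\le(1+31\varepsilon^2)(1+1.51m)\alpha_c<(1+32\varepsilon^2)\alpha_c .$$
The last step uses $1.51m(1+31\varepsilon^2)=1.51(t+31m)\varepsilon^2<\varepsilon^2$. The second inequality in (16) follows from $R>1$.

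*Step 2: the gradient at step $k$.* We maintain a vector $\ell_k$ and a number $F_k$ such that, with $X_k=\langle\ell_k,x_k\rangle$,
$$0<F_k\le tX_k,\qquad ZX_k\le\|\ell_k\|\|x_k\|,\qquad\langle\ell_k,v_k\rangle\ge0,\qquad\langle\ell_k,g_{k-1}\rangle=-F_k. \tag{17}$$
To *inflate* a vector at step $k$ means to add a vector orthogonal to $x_k,v_k,g_{k-1}$ so that its norm is multiplied by $Z$. This preserves the three inner products and ensures the second condition in (17). Initially, let $\ell_0$ be an inflation of $x_0$, and put $F_0=tX_0$.

Since $d\ge5$, there is a unit vector $e_k$ orthogonal to $\ell_k,x_k,v_k,g_{k-1}$. Put $p_k=\sqrt m\,\|x_k\|$ and offer
$$\mathcal H_k=\{h:\ \langle\ell_k,h\rangle=cX_k+F_k,\ \langle e_k,h\rangle=p_k,\ \|h\|<\|x_k\|\}.$$
By (17), the shortest solution of the two equations has squared norm at most
$$\big((1+m)^{-2}+m\big)\|x_k\|^2<\|x_k\|^2.$$
So $\mathcal H_k$ is nonempty and relatively open in dimension $d-2$.

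Every choice from it gives $\langle\ell_k,g_k\rangle=-F_k$ and $\langle\ell_k,\Delta_k\rangle=0$. Whatever gain is returned,
$$u_k:=\frac{\langle\ell_k,v_{k+1}\rangle}{F_k}=\beta\frac{\langle\ell_k,v_k\rangle}{F_k}+\alpha\ge\alpha, \tag{18}$$
$$\langle e_k,g_k\rangle=-p_k,\qquad\langle e_k,x_{k+1}\rangle=\langle e_k,v_{k+1}\rangle=\eta_kp_k. \tag{19}$$

*Step 3: restoring (17).* There are three moves.

**Start-up: $u_k<\nu+\delta$.** Let $\ell_{k+1}$ be an inflation of $\ell_k$ at step $k+1$, and put $F_{k+1}=F_k$. Then $X_{k+1}=X_k+u_kF_k$, conditions (17) hold, and $u_{k+1}=\beta u_k+\alpha$.

**Turn: $u_k\ge\nu+\delta$ and $u_k+\nu t\eta_k\ge\nu$.** Put
$$\hat\ell=\ell_k+\frac{\nu tF_k}{p_k}e_k,\qquad F_{k+1}=RF_k,$$
and let $\ell_{k+1}$ be an inflation of $\hat\ell$. By (18) and (19),
$$\langle\hat\ell,g_k\rangle=-F_{k+1},\qquad\langle\hat\ell,v_{k+1}\rangle=(u_k+\nu t\eta_k)F_k\ge\nu F_k .$$
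Hence $tX_{k+1}\ge tX_k+\nu tF_k\ge F_{k+1}$, and (17) holds. By (16),
$$u_{k+1}\ge\beta\nu/R+\alpha>\nu+\delta.$$
By (17) and (14), $\nu tF_k/p_k\le\nu t^2\|\ell_k\|/\sqrt m\le\sqrt m\,\|\ell_k\|$. Therefore
$$\frac{F_{k+1}}{\|\ell_{k+1}\|}\ge\frac R{Z\sqrt{1+m}}\cdot\frac{F_k}{\|\ell_k\|}, \tag{20}$$
where the fixed factor exceeds $1$.

**Hold: $u_k\ge\nu+\delta$ and $u_k+\nu t\eta_k<\nu$.** Put $\ell_{k+1}=\ell_k$ and $F_{k+1}=F_k$. Then $u_{k+1}=\beta u_k+\alpha>\nu+\delta$ by (16), and
$$X_k<X_{k+1}=X_k+u_kF_k\le(1+tu_k)X_k .$$
Only the second condition in (17) needs proof. In this case $|\eta_k|>(u_k-\nu)/(\nu t)$, so (19) gives
$$\|\ell_k\|\,|\langle e_k,x_{k+1}\rangle|\ge|\eta_k|\sqrt m\,X_k\ge\frac{\sqrt m\,(u_k-\nu)}{\nu t(1+tu_k)}X_{k+1}\ge\sqrt{Z^2-1}\,X_{k+1}.$$
The last step uses (15) and the fact that $(u-\nu)/(1+tu)$ increases with $u$. Since $e_k\perp\ell_k$, Bessel's inequality gives $\|\ell_k\|^2\|x_{k+1}\|^2\ge Z^2X_{k+1}^2$, as required.

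*Step 4: divergence.* The start-up recursion has the attracting fixed point $\alpha/(1-\beta)$, which exceeds $\nu+\delta$ by (16). The other two moves preserve $u_k\ge\nu+\delta$. So there are finitely many start-up moves.

If there are infinitely many turns, (20) gives $F_k/\|\ell_k\|\to\infty$, because holds leave this ratio unchanged. Then $\|x_k\|\ge F_k/(t\|\ell_k\|)\to\infty$.

Otherwise $\ell_k$ and $F_k$ are eventually constant, and $X_k$ increases by at least $\alpha F_k$ at every step. Again $\|x_k\|\to\infty$.

Finally, (18) and $\langle\ell_k,g_k\rangle=-F_k$ verify condition (b) of Lemma 2. ∎

### A.8 Proof of Corollary 1

In the original units, $\alpha_c=2\mu(1-q\beta)/(1+q)>\mu(1-\beta)$, so Lemma 1 gives (i). As $\lambda\to0$, we have $\kappa\to\infty$, $\theta\to0$ and $\alpha_c\to\mu(1-\beta)$. Theorem 3, or Theorem 1 for nonnegative rules, then gives (ii). ∎

### A.9 Proof of Theorem 4

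For $d=1$, the RC says that $m\le f'(x)/x\le L$ for $x\ne0$. Call $k$ a *restart* if $k=0$ or $v_k\Delta_k>0$. At a restart, $v_{k+1}=-\alpha g_k$. At every other index, $v_{k+1}=\beta v_k-\alpha g_k$.

Let $j$ be a restart. If $x_j=0$, the method stays there, so by symmetry assume $x_j>0$. Let $n>j$ be the next restart. For $j<k<n$, induction gives $v_k<0$ and $\Delta_k\ge0$. Hence $g_k\ge g_j\ge mx_j$, and so $x_k>0$.

Thus, for $j\le k<n$, we have $0<x_k\le x_j$ and $v_{k+1}\le-\alpha mx_j$. It follows that $n$ exists, that $n-j\le1+1/(\alpha m)$, and that $x_n\le(1-\alpha m)x_j$.

The momentum used in the last step has magnitude at most $\beta(x_j-x_{n-1})$. Therefore
$$-x_n\le\beta(x_j-x_{n-1})+(\alpha L-1)x_{n-1}\le\max\{\beta,\alpha L-1\}\,x_j .$$
So $|x_n|\le\rho|x_j|$ with $\rho=\max\{\beta,\alpha L-1,1-\alpha m\}<1$. Restarts occur at bounded intervals, and the iterates between them do not exceed $|x_j|$ in magnitude. Convergence is therefore linear. ∎
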